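# Exact rates for density derivatives estimated by penalized likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Wang estimated a density derivative $f^{(m)}$ by differentiating a nonlinear estimator of $f$, and obtained an exponent which they suspected was not optimal. We determine how far this approach can be improved when $f$ is estimated by penalized likelihood. Let $f$ be a density on the circle with $\|(\ln f)^{(k)}\|_r\le L$, where $k\ge\max\{2,m+1\}$ is an integer, and measure the loss in $L_p$, with $1\le r,p<\infty$. The derivative of the maximum likelihood estimator is minimax if $p\le p_0=2kr/((k-m)r+2m)$. For $p>p_0$ we find its exact rate, whose exponent is that of Liu and Wang when $r<p=2$ and $m\ge1$. We also find the exact rate when the penalty defining the class is given its best weight. Both rates are polynomially slower than minimax. If $p>r(k+m+1)/(2m+1)$, no penalty $\int|(\ln f)^{(d)}|^u$ with $d\ge\max\{2,m+1\}$ and $1\le u<\infty$ reaches the minimax exponent, even if an oracle chooses its weight.

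**Keywords** density derivative, penalized likelihood, total variation, Sobolev spaces, lower bound

**MSC(2020)** 62G07, 62G20, 62C20

## 1 Introduction

The derivatives of a density locate its modes and inflection points. The most common way to estimate them is to differentiate an estimator of the density.

Let $X_1,\dots,X_n$ be i.i.d. with density $f$. Throughout, $m\ge0$ and $s\ge1$ are integers with $k=s+m\ge2$, and $1\le r,p<\infty$. Put
$$\kappa=k+\frac12-\frac1r,\qquad s'=s-\frac1r+\frac1p,\qquad \gamma(\tau)=\frac{s'}{2\kappa+\tau}.$$
Suppose that $f$ lives on a bounded domain and has $k$ derivatives in $L_r$. By the wavelet theory of Donoho et al. [5] and of Delyon and Juditsky [3], the minimax $L_p$ risk for $f^{(m)}$ is, up to logarithmic factors,
$$n^{-\gamma^*},\qquad \gamma^*=\min\Big\{\frac{s}{2k+1},\ \gamma(0)\Big\}.\tag{1.1}$$

In 2013, Liu and Wang [10] applied a wavelet differentiation operator to the density estimators of [5]. They considered compactly supported densities with $f^{(m)}$ in a ball of $B^s_{r,q}(\mathbb R)$, $s>1/r$. For $r\le p$ their linear estimator has risk $O(n^{-\gamma(2/p)})$. Their nonlinear estimator reaches the exponent $\gamma^*$ when $r\le p/(2k+1)$. For $p/(2k+1)<r<p$ they proved
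$$E\|f^{\rm non}_{n,m}-f^{(m)}\|_p\lesssim(\ln n)^{\theta}\,n^{-\frac{k}{s'+m}\cdot\frac{s'}{2k+1}}\tag{1.2}$$
for some $\theta>0$, and they expected that this is not optimal. For $m\ge1$, (1.1) confirms their expectation. It leaves open whether a natural density estimator really suffers the loss in (1.2), and how much of that loss retuning can remove.

We answer both questions for likelihood methods. On $\mathbb T=\mathbb R/\mathbb Z$, fix $L>0$ and let
$$\mathcal F=\{f:\ f\text{ is a density},\ \|(\ln f)^{(k)}\|_r\le L\},\qquad R(\hat f)=\sup_{f\in\mathcal F}E\|\hat f^{(m)}-f^{(m)}\|_p .$$
Let $\hat f^{\rm ML}$ maximize the likelihood over $\mathcal F$. For an integer $d\ge\max\{2,m+1\}$, $1\le u<\infty$ and $\lambda>0$, let $\hat f_\lambda=e^{\hat g_\lambda}$, where $\hat g_\lambda$ minimizes
$$\ell_\lambda(g)=\int e^g-\frac1n\sum_{i=1}^n g(X_i)+\frac{\lambda}{u}\int|g^{(d)}|^u .\tag{1.3}$$
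When $r$ or $u$ equals one, the top derivative may be a finite measure, and its $L_1$ norm means its total variation. The case $u=2$ is due to Silverman [15], and $u=1$, $d=2$ to Koenker and Mizera [8]. We call the penalty *matched* if $(d,u)=(k,r)$.

Regression estimators of this kind are known to be optimal for the function itself in $L_2$ [12, 13]. Differentiation preserves optimality for several series, kernel and kernel ridge estimators on spatially homogeneous classes [6, 9, 11]. Dolera et al. [4] obtain optimal $L_2$ rates for derivatives from suitably tuned Besov–Laplace posteriors, in part of the parameter range. The closest negative result we know is that of Aolaritei et al. [1], who show that maximum likelihood over an $\ell_r$ ball can be suboptimal for a Gaussian mean in Euclidean loss. We know of no earlier exact derivative rates for (1.3) with a non-quadratic penalty in the range $p>p_0$ below.

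Define
$$\frac{k}{p_0}=\frac s2+\frac mr,\qquad \tau_0=\frac{\kappa}{k},\qquad \tau_1=\tau_0\,\frac{p_0}{p}.$$
For $p\le p_0$, the estimator $\hat f^{\rm ML}$ has the optimal rate $n^{-s/(2k+1)}$ (see Theorem 2.7). For $p>p_0$ and the matched penalty, we prove (see Corollary 3.4)
$$R(\hat f^{\rm ML})\sim n^{-\gamma(\tau_0)},\qquad \inf_{\hat\lambda}R(\hat f_{\hat\lambda})\sim n^{-\gamma(\tau_1)},\tag{1.4}$$
where $\hat\lambda$ may depend on the sample and even on $f$. These exponents satisfy $\gamma(\tau_0)<\gamma(\tau_1)<\gamma^*$.

If $m\ge1$ and $r<p=2$, then $p>p_0$ and $\kappa=s'+m$, so $\gamma(\tau_0)$ is exactly the exponent in (1.2). In this case the exponent of Liu and Wang is the true rate of maximum likelihood. Retuning improves it to $\gamma(\tau_1)$ and no further.

For large $p$, a different penalty of the form (1.3) does not close the gap either. If $p>r(k+m+1)/(2m+1)$, then for every admissible $(d,u)$ (see Theorem 4.3),
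$$\inf_{\hat\lambda}R(\hat f_{\hat\lambda})\gtrsim n^{-\gamma(1/p)},\qquad \gamma(1/p)<\gamma^*.\tag{1.5}$$

The upper and lower bounds rest on one local energy inequality. Its proof borrows cut-off comparison from the regularity theory of variational integrals [7], and it is used through a level set iteration in the spirit of [2].

## 2 Penalized likelihood estimations

This section gives local estimates for an arbitrary penalty, and then upper bounds for the matched one. All statements are for sufficiently large $n$. Constants, including those in $\lesssim$ and $\sim$, do not depend on $n$, $\lambda$ or $f\in\mathcal F$.

Write $N(g)=\|g^{(d)}\|_u$ and $\ell_\lambda=\ell+\lambda N^u/u$. Let $P_n$ be the empirical measure and $\xi=P_n-f\,dx$. Put
$$\beta=d+\frac12-\frac1u,\qquad \delta=\frac{1/u-1/2}{\beta},\qquad \rho=\max\{-\delta,0\}.$$
Then $-\frac1{2d+1}<\delta\le\frac1{2d-1}$, so $\rho\le\frac14$ and $1+(2m+1)\delta>0$. For the matched penalty, $\beta=\kappa$ and
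$$\tau_0=\frac1{1+\delta},\qquad \tau_1=\frac{2}{p(1+(2m+1)\delta)}.\tag{2.1}$$

If a continuous periodic function $g$ has a zero, then
$$\|g^{(i)}\|_\infty\le\|g^{(j)}\|_1,\qquad 0\le i<j.\tag{2.2}$$
This applies to log-densities. Hence, uniformly over $\mathcal F$, the functions $f$ and $1/f$ have bounded derivatives of orders $0,\dots,k-1$, and $\|f^{(k)}\|_1$ is bounded.

We use the following classical inequalities. The first is the Gagliardo–Nirenberg inequality [14] and the second is Ehrling's lemma. The dependence on $|I|$ follows by scaling, and the case of measures by mollification.

**Lemma 2.1.** *Let $I$ be a bounded interval, $0\le j<d$ and $1\le a\le\infty$, with all norms taken on $I$. If $\vartheta=(j+\frac12-\frac1a)/\beta$ lies in $[j/d,1)$, then*
$$\|V^{(j)}\|_a\lesssim\|V^{(d)}\|_u^{\vartheta}\|V\|_2^{1-\vartheta}+|I|^{-\vartheta\beta}\|V\|_2.\tag{2.3}$$
*For every $\varepsilon>0$,*
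$$|I|^{j-d}\|V^{(j)}\|_u\le\varepsilon\|V^{(d)}\|_u+C_\varepsilon|I|^{-\beta}\|V\|_2.\tag{2.4}$$

**Lemma 2.2.** (i) *The minimizer $\hat g_\lambda$ exists and is unique, and $\hat f_\lambda$ is a density. If $\lambda\ge1/n$, then $N(\hat g_\lambda)+\|\hat f_\lambda^{(m)}\|_\infty\le n^C$.*

(ii) *$N(\hat g_\lambda)$ is nonincreasing in $\lambda$, and $\mu_\lambda=\lambda N(\hat g_\lambda)^{u-1}$ is nondecreasing, where $0^0=1$. For smooth $\phi$,*
$$\Big|\int\hat f_\lambda\phi-P_n\phi\Big|\le\mu_\lambda N(\phi).\tag{2.5}$$

*Proof.* (i) Optimizing over additive constants reduces the problem to $\int e^g=1$, as in [15]. For such $g$, the bound $\|g'\|_\infty\le N(g)$ gives $\max e^g\lesssim1+N(g)$. Therefore
$$\ell_\lambda(g)\ge\lambda N(g)^u/u-\ln(1+N(g))-C.$$
Existence follows from (2.2), the Arzelà–Ascoli theorem and lower semicontinuity of $N$. Uniqueness follows from strict convexity. When $\lambda\ge1/n$, comparison with $g=0$ gives $N(\hat g_\lambda)\lesssim n^2$, and then $\|\hat f_\lambda^{(m)}\|_\infty\lesssim n^{2m+2}$.

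(ii) Compare $\hat g_\lambda$ with $(1-t)\hat g_\lambda+tg$, use the convexity of $\ell$ and $N$, and let $t\downarrow0$. This shows that $\hat g_\lambda$ also minimizes $\ell+\mu_\lambda N$. Perturbing by $\pm t\phi$ gives (2.5).

Let $\lambda<\lambda'$, and let $N,N'$ be the seminorms of the two minimizers. Adding the minimality inequalities for each of the two criteria gives
$$(\lambda-\lambda')(N^u-N'^u)\le0,\qquad(\mu_\lambda-\mu_{\lambda'})(N-N')\le0.$$
Hence $N\ge N'$. If $N>N'$, the second inequality gives $\mu_\lambda\le\mu_{\lambda'}$. If $N=N'$, this holds by definition. □

**Lemma 2.3.** *Let $f\in\mathcal F$, and let $\tilde f=fe^v$ be a density with $v^{(m)}\in L_p$ and $\|v\|_\infty\le C$. Then*
$$\min\{1,\|\tilde f^{(m)}-f^{(m)}\|_p\}\sim\min\{1,\|v^{(m)}\|_p\}.$$

*Proof.* The case $m=0$ is clear. For $m\ge1$, both $v$ and $\tilde f-f$ have a zero. By (2.2), their derivatives of order below $m$ are uniformly bounded by the $L_p$ norm of the derivative of order $m$. Differentiate $\tilde f-f=f(e^v-1)$ and $v=\ln(1+(\tilde f-f)/f)$ $m$ times. In the first identity, each term is a bounded factor times a nonempty product of derivatives of $v$ of orders $0,\dots,m$, with at most one of order $m$. The same holds in the second identity with $\tilde f-f$ in place of $v$. Both inequalities follow. □

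We now pass to units in which the noise and the penalty have size one. Define the decreasing function $T=T(\lambda)$ by
$$n\lambda=n^{u/2}T^{-u\beta}.\tag{2.6}$$
Identify $\mathbb T$ with $\mathbb T_T=\mathbb R/T\mathbb Z$ through $y=Tx$. To a function $v$ on $\mathbb T$ associate $V(y)=(n/T)^{1/2}v(y/T)$ and the *energy measure*
$$\mathcal E=n(v^2+\lambda|v^{(d)}|^u)\,dx=(V^2+|V^{(d)}|^u)\,dy.$$
Let $\Xi$ be the image of $\sqrt{nT}\,\xi$ on $\mathbb T_T$, so that $n\xi(v)=\Xi(V)$. The local size of the noise is measured by
$$Z(y)=\Big(\int_0^1\Xi((y,y+t])^2dt\Big)^{1/2},\qquad\zeta=(1+Z)^6.$$

**Lemma 2.4.** *Let $f\in\mathcal F$ and $1\le T\le n^{1/3}$.*

(i) *$E\zeta(y)^a\le C_a$ for every $a\ge1$. There is an event $\mathcal G$, with $P(\mathcal G^c)\lesssim n^2e^{-c\ln^2n}$, on which $\zeta(y)\le(1+\ln n)^6$ for all $y$ and all such $T$.*

(ii) *$\|V\|_\infty\lesssim(1+\mathcal E(\mathbb T_T))^{2/3}$. If $\chi$ is smooth, $|\chi|+|\chi'|\le C$, and $I'$ contains the $1$-neighbourhood of $\operatorname{supp}\chi$, then for every $\varepsilon>0$,*
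$$|\Xi(\chi V)|\le\varepsilon\,\mathcal E(I')+C_\varepsilon\int_{I'}\zeta.\tag{2.7}$$

*Proof.* (i) For $t\le1$, the variable $\Xi((y,y+t])$ is obtained by centring a binomial count with mean $O(n/T)$ and dividing by $\sqrt{n/T}$. Bernstein's and Jensen's inequalities give the moment bounds.

Let $\mathcal G$ be the event that $|\xi(I)|\le(\ln n)\sqrt{\max\{|I|,n^{-1/3}\}/n}$ for all arcs $I\subset\mathbb T$. To bound $P(\mathcal G^c)$, apply Bernstein's inequality to the arcs with endpoints in $n^{-1}\mathbb Z$. Any other arc lies between two of these whose probabilities differ by $O(1/n)$. On $\mathcal G$ we have $Z\le\ln n$.

(ii) On $I_y=(y,y+1)$ we have $\|V\|_2\le\mathcal E(I_y)^{1/2}$ and $\|V^{(d)}\|_1\le1+\mathcal E(I_y)$. Apply (2.3) with $u$ replaced by $1$, and with $(j,a)=(0,\infty)$ and $(1,2)$. Since $d\ge2$, the two values of $\vartheta$ are at most $1/3$ and $2/3$. Thus
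$$\|V\|_{L_\infty(I_y)}\lesssim(1+\mathcal E(I_y))^{2/3},\qquad\|V'\|_{L_2(I_y)}\lesssim(1+\mathcal E(I_y))^{5/6}.$$
Take $\omega\in C_c^\infty(0,1)$ with integral one. Integration by parts and Young's inequality give
$$|\Xi(\omega(\cdot-y)\chi V)|\le CZ(y)(1+\mathcal E(I_y))^{5/6}\le\varepsilon\mathcal E(I_y)+C_\varepsilon\zeta(y).$$
Integrating over those $y$ for which $I_y$ meets $\operatorname{supp}\chi$ proves (2.7). □

We compare the estimator with a reference density $f_0=e^{g_0}\in\mathcal F$. This will be the true density in the upper bounds and the uniform density in the lower bounds. On $\mathbb T_T$ define the measures
$$\mathcal B=n\big((f-f_0)^2+\lambda|g_0^{(d)}|^u\big)dx,\qquad\mathcal D=\mathcal B+\zeta\,dy.$$
With $\Phi(t)=e^t-1-t$, we have
$$\ell(g_0+v)-\ell(g_0)=\int f_0\Phi(v)+\int(f_0-f)v-\xi(v).\tag{2.8}$$

**Lemma 2.5.** *Let $1\le T\le n^{1/3}$ and $\mathcal B(\mathbb T_T)\le B\le n^{1/3}$. On $\mathcal G$, every $v$ with $\ell_\lambda(g_0+v)\le\ell_\lambda(g_0)+B/n$ satisfies*
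$$\|v\|_\infty<1,\qquad\mathcal E(\mathbb T_T)\lesssim B+\int\zeta.$$

*Proof.* Suppose first that $\|v\|_\infty\le1$, so that $f_0\Phi(v)\gtrsim v^2$. Since $N(v)^u\lesssim N(g_0+v)^u+N(g_0)^u$, (2.8) gives
$$\mathcal E(\mathbb T_T)\lesssim B+\sqrt{B\,\mathcal E(\mathbb T_T)}+|\Xi(V)|.$$
The energy bound follows from (2.7) with $\chi=1$. By Lemma 2.4,
$$\|v\|_\infty=(T/n)^{1/2}\|V\|_\infty\lesssim n^{-1/3}(n^{1/3}\ln^6n)^{2/3}\to0.$$
If $\|v\|_\infty\ge1$, then $v/\|v\|_\infty$ satisfies the hypothesis by convexity. This contradicts the last display. □

Let $I(y,H)$ be the set of points of $\mathbb T_T$ at distance at most $H$ from $y$. Write $\mathcal E(y,H)=\mathcal E(I(y,H))$, and likewise for $\mathcal B$ and $\mathcal D$. The next lemma is the main tool. It says that energy can concentrate only near larger energy, or where $\mathcal D$ is large.

**Lemma 2.6.** *Let $T$ and $B$ be as in Lemma 2.5, and let $v=\hat g_\lambda-g_0$. There are constants $H_0\ge2$ and $c_0>0$ with the following property. Put $H_t=H_0t^\rho$ and*
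$$\Omega_t=\{y:\mathcal E(y,H_t)>t\},\qquad\Gamma_t=\{y:\mathcal D(y,2H_t)>c_0t\}.$$
*Then on $\mathcal G$, for all $t\ge1$,*
$$\Omega_t\subset(\Omega_{4t}+H_t)\cup(\Omega_{4t}-H_t)\cup\Gamma_t.\tag{2.9}$$

*Proof.* Let $H\ge2$, $I=I(y,H)$ and $I'=I(y,2H)$. We first show that, for every $\varepsilon>0$,
$$\mathcal E(I)\le\varepsilon\mathcal E(I')+C_\varepsilon H^{-u\beta}\mathcal E(I')^{u/2}+C_\varepsilon\mathcal D(I').\tag{2.10}$$
If $4H\ge T$, then $I'=\mathbb T_T$, and (2.10) follows from Lemma 2.5 with $B=\mathcal B(\mathbb T_T)$.

Otherwise, choose a smooth $\chi$ with $0\le\chi\le1$, equal to one on $I$, supported in $I(y,3H/2)$, and with $|\chi^{(j)}|\lesssim H^{-j}$. Let $G_0$ and $G=G_0+V$ be the rescaled versions of $g_0$ and $\hat g_\lambda$. We compare $G$ with $G-\chi V$, for which
$$(G-\chi V)^{(d)}=(1-\chi)G^{(d)}+\chi G_0^{(d)}-Q,\qquad Q=\sum_{j<d}\binom dj\chi^{(d-j)}V^{(j)}.$$
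We have $\Phi(v)\ge\Phi(av)$ for $0\le a\le1$, and $\|v\|_\infty<1$ by Lemma 2.5. Minimality and (2.8) therefore give
$$c\int_IV^2+\frac1u\int_{I'}|G^{(d)}|^u\le\frac1u\int_{I'}|(G-\chi V)^{(d)}|^u+|\Xi(\chi V)|+\sqrt{\mathcal B(I')\mathcal E(I')}.$$
The integral on the right is at most
$$(1+\varepsilon)\int_{I'\setminus I}|G^{(d)}|^u+C_\varepsilon\mathcal B(I')+C_\varepsilon\int_{I'}|Q|^u.$$
Cancel the common integral over $I'\setminus I$. Then use $G=G_0+V$, (2.7) and Young's inequality to obtain
$$\mathcal E(I)\le C\varepsilon\mathcal E(I')+C_\varepsilon\mathcal D(I')+C_\varepsilon\int_{I'}|Q|^u.$$
By (2.4), $\int_{I'}|Q|^u\le\varepsilon'\mathcal E(I')+C_{\varepsilon'}H^{-u\beta}\mathcal E(I')^{u/2}$ for every $\varepsilon'>0$. Taking $\varepsilon'=\varepsilon/C_\varepsilon$ and renaming $\varepsilon$ proves (2.10).

Now take $\varepsilon=1/32$ and $H=H_t$, and note that $u\beta\rho=(u/2-1)_+$. If $\mathcal E(I')\le8t$ and $H_0$ is large enough, the first two terms on the right of (2.10) sum to at most $t/2$. So, for a suitable $c_0$, every $y\in\Omega_t\setminus\Gamma_t$ has $\mathcal E(I')>8t$. One of the two halves of $I'$ then has energy above $4t$. Since $H_{4t}\ge H_t$, its centre belongs to $\Omega_{4t}$. □

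We turn to the upper bounds. The first follows the classical route, in which an $L_2$ bound of the type in [12, 13] is interpolated with the smoothness bound. Put
$$\lambda_i=n^{-2\kappa/(2\kappa+\tau_i)},\qquad i=0,1.$$
In particular, $\lambda_0=n^{-2k/(2k+1)}$ is the usual weight for estimating $f$.

**Theorem 2.7.** *Let the penalty be matched, and let $\hat f$ be $\hat f^{\rm ML}$ or $\hat f_{\lambda_0}$. Then $R(\hat f)\lesssim n^{-s/(2k+1)}$ for $p\le p_0$, and $R(\hat f)\lesssim n^{-\gamma(\tau_0)}$ for $p\ge p_0$.*

*Proof.* Take $f_0=f$, $\lambda=\lambda_0$ and $v=\ln(\hat f/f)$. Then $T=n\lambda=n^{1/(2k+1)}$, and both estimators satisfy the hypothesis of Lemma 2.5 with $B=L^rT$. Put $Y=T^{-1}\int\zeta\ge1$. On $\mathcal G$,
$$\|v\|_2^2\lesssim\lambda_0Y,\qquad\|v^{(k)}\|_r^r\lesssim Y.$$
For $p\ge p_0$, the number
$$\vartheta=\frac{m+1/2-1/p}{\kappa}=1-\frac{s'}{\kappa}\tag{2.11}$$
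lies in $[m/k,1)$, and it equals $m/k$ at $p=p_0$. By (2.3),
$$\|v^{(m)}\|_p\lesssim\lambda_0^{(1-\vartheta)/2}Y=n^{-\gamma(\tau_0)}Y.$$
This tends to zero uniformly on $\mathcal G$, so Lemma 2.3 transfers the bound to $\hat f^{(m)}-f^{(m)}$. We have $EY\lesssim1$. The event $\mathcal G^c$ is negligible by Lemmas 2.2(i) and 2.4(i), and because $\hat f^{\rm ML}\in\mathcal F$.

At $p=p_0$ the exponent is $s/(2k+1)$. Smaller $p$ follow from $\|\cdot\|_p\le\|\cdot\|_{p_0}$. □

With a smaller weight, the estimator fits noise and $N(\hat g_\lambda)$ is no longer bounded. Global interpolation is then too crude, and we use Lemma 2.6 instead.

**Theorem 2.8.** *If the penalty is matched and $p>p_0$, then $R(\hat f_{\lambda_1})\lesssim n^{-\gamma(\tau_1)}$.*

*Proof.* Take $f_0=f$, $\lambda=\lambda_1$ and $B=L^rn\lambda$. Since $1/n<\lambda<\lambda_0$, we have $n^{1/(2k+1)}\le T\le n^{1/(2\kappa)}\le n^{1/3}$ and $B\lesssim n^{1/(2k+1)}$. Thus Lemmas 2.5 and 2.6 apply. With $\vartheta$ from (2.11), put
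$$q=p\Big(\frac{1-\vartheta}{2}+\frac\vartheta r\Big)=1+\frac k\kappa\Big(\frac p{p_0}-1\Big)>1.$$
We work on $\mathcal G$, and $t$ ranges over $1,4,16,\dots$.

*Step 1: reduction to level sets.* Let $S_t$ be the set of $y$ for which $t$ is the first value with $y\notin\Omega_t$. These sets partition $\mathbb T_T$. If $S_t\neq\emptyset$, then $t\lesssim T\ln^6n$ by Lemma 2.5, and so $2H_t<T$. For $y\in S_t$, (2.3) gives
$$\|V^{(m)}\|_{L_p(I(y,H_t))}\lesssim t^{q/p}+t^{1/2-\rho\vartheta\kappa}\lesssim t^{q/p},$$
because $q/p=\frac12+\delta\vartheta\kappa$ and $\delta\ge-\rho$.

Cover $S_t$ by the arcs $I(y,H_t)$ centred on a maximal $H_t$-separated subset of $S_t$. Each point lies in at most three of these arcs. For $t\le4$ there are at most $T$ of them.

For $t\ge16$, each centre $y$ belongs to $\Omega_{t/4}$. Since $2\cdot4^\rho\le3$, the arc $I(y,H_{t/4})$ is a union of three arcs of length $H_{t/16}\ge H_t/2$. One of them has energy above $t/16$, and hence lies in $\Omega_{t/16}$. The cover therefore has at most $6|\Omega_{t/16}|/H_t$ members. Summing over $t$,
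$$\|V^{(m)}\|_p^p\lesssim T+\sum_tt^{q-\rho}|\Omega_t|.$$

*Step 2: iteration.* By (2.9), $|\Omega_t|\le2|\Omega_{4t}|+|\Gamma_t|$. The last sum is finite and $2\cdot4^{-(q-\rho)}\le2^{-1/2}$. Hence that sum is at most $C\sum_tt^{q-\rho}|\Gamma_t|$.

If $y\in\Gamma_t$, then $\mathcal B(y,2H_t)$ or $\int_{I(y,2H_t)}\zeta$ exceeds $c_0t/2$. Markov's inequality, with Hölder's inequality in the second case, gives
$$|\Gamma_t|\lesssim\frac{H_t}{t}B\,\mathbf 1_{\{t\le2B/c_0\}}+\Big(\frac{H_t}{t}\Big)^{2q}\int\zeta^{2q}.$$
Since $q>1$, $\rho\le\frac14$ and $\zeta\ge1$, we conclude that
$$\|V^{(m)}\|_p^p\lesssim B^q+\int\zeta^{2q}.$$

*Step 3: return to the original scale.* We have $\|v^{(m)}\|_p=n^{-1/2}T^{m+1/2-1/p}\|V^{(m)}\|_p$. By (2.6),
$$\|v^{(m)}\|_p\lesssim\lambda^{s'/(2\kappa)}+n^{-1/2}T^{m+1/2}\Big(\frac1T\int\zeta^{2q}\Big)^{1/p}.\tag{2.12}$$
For any $w>0$ and $b=nw^{2\kappa}$, and for any penalty, we have the identity
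$$n^{-1/2}(w^{-1}b^{-\delta})^{m+1/2}=w^{s'}\cdot w^{-1/p}\,b^{-(1+(2m+1)\delta)/2}.\tag{2.13}$$
Take $w=n^{-1/(2\kappa+\tau_1)}$. Then $\lambda=w^{2\kappa}$, $b=w^{-\tau_1}$ and $T=w^{-1}b^{-\delta}$. By (2.1) and (2.13),
$$\lambda^{s'/(2\kappa)}=n^{-1/2}T^{m+1/2}=n^{-\gamma(\tau_1)}.\tag{2.14}$$
Apply Lemma 2.3 to (2.12) and take expectations, as in Theorem 2.7. □

## 3 Sharpness

This section shows that the bounds for $p>p_0$ cannot be improved. The example is the uniform density with one narrow bump. A large weight erases the bump, while a small weight fits noise all around the circle.

Fix $\psi\in C_c^\infty(0,1)$ with $\|\psi^{(k)}\|_r=L$. For fixed $0<\tau\le1/(1+\delta)$ and $A\ge1$, put
$$w=A^{-1}n^{-1/(2\kappa+\tau)},\qquad b=nw^{2\kappa},\qquad g_n(x)=w^{k-1/r}\psi(x/w)-a_n\quad(0\le x<1),$$
where the constant $a_n$ makes $f_n=e^{g_n}$ a density. Then $f_n\in\mathcal F$ and $n\|f_n-1\|_2^2\lesssim b$.

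**Lemma 3.1.** *For every admissible $(d,u)$ there are $\eta,c\in(0,1)$, independent of $A$, with the following property. Put $T_*=\eta w^{-1}b^{-\delta}$. For large $n$, with probability at least $1/2$ under $f_n$, both of the following hold for all $\lambda>0$.*

(i) *If $T(\lambda)\le T_*$, then $\|\hat f_\lambda^{(m)}-f_n^{(m)}\|_p\ge cw^{s'}$.*

(ii) *If $T(\lambda)\ge T_*$, then $\|\hat f_\lambda^{(j)}-f_n^{(j)}\|_1\ge cn^{-1/2}T_*^{j+1/2}$ for $0\le j\le d$.*

*Proof.* The number $b$ grows like a positive power of $n$, and $b\le w^{-\tau}$, so $b^{1+\delta}\le w^{-1}$. Also $w^{-1}=(n/b)^{1/(2\kappa)}\le(n/b)^{1/3}$ and $-\delta\le\frac14$. Therefore
$$b\le T_*/\eta\le n^{1/3}b^{-1/12}.\tag{3.1}$$
We may thus apply Lemmas 2.5 and 2.6 with $f=f_n$, $f_0=1$ and $B=Cb$, simultaneously for all $1\le T\le T_*$. We work on $\mathcal G$.

(i) Let $1\le T\le T_*$. If $C_1\ge1$ is a large constant, then for all $y$ and all $t\ge t_0=C_1b$,
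$$\mathcal D(y,2H_t)\le Cb+4H_0t^{1/4}(1+\ln n)^6\le c_0t.$$
Thus $\Gamma_t=\emptyset$ for $t\ge t_0$. Since $\Omega_t$ is empty for large $t$, repeated use of (2.9) gives $\Omega_{t_0}=\emptyset$.

The interval $[0,w]$ has rescaled length $wT\le b^{-\delta}\le H_{t_0}$. Its energy is therefore at most $t_0$. By (2.6) and $\delta\beta=1/u-1/2$,
$$\|\hat g_\lambda^{(d)}\|_{L_u[0,w]}\le Cb^{1/u}n^{-1/2}T_*^\beta=C\eta^\beta w^{\kappa-\beta}.\tag{3.2}$$
Also $\|\hat g_\lambda\|_\infty\le1$ by Lemma 2.5.

At $T=1$, the set $I(y,H_{t_0})$ is the whole circle, so $N(\hat g_\lambda)\le Cb^{1/u}n^{-1/2}=o(1)$. By Lemma 2.2(ii), the same bound holds for $T<1$. Hence (3.2) and $\|\hat g_\lambda\|_\infty\le1$ hold whenever $T(\lambda)\le T_*$.

Let $\phi(x)=\psi^{(d)}(x/w)$. Direct calculation and Hölder's inequality give
$$\int g_n^{(d)}\phi=\|\psi^{(d)}\|_2^2\,w^{\kappa-d+1/2},\qquad\Big|\int\hat g_\lambda^{(d)}\phi\Big|\le C\eta^\beta w^{\kappa-d+1/2}.$$
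Fix $\eta$ so small that the second quantity is at most half the first. Integrating by parts $d-m$ times,
$$w^{\kappa-d+1/2}\lesssim\Big|\int(\hat g_\lambda-g_n)^{(m)}\phi^{(d-m)}\Big|\lesssim\|(\hat g_\lambda-g_n)^{(m)}\|_p\,w^{m-d+1-1/p}.$$
So $\|(\hat g_\lambda-g_n)^{(m)}\|_p\gtrsim w^{s'}$, and Lemma 2.3 proves (i).

(ii) Define $\lambda_*$ by $T(\lambda_*)=T_*$. By Markov's inequality, $\int\zeta\le CT_*$ at this scale with probability at least $3/4$. On that event, Lemma 2.5 and (3.1) give $\lambda_*N(\hat g_{\lambda_*})^u\lesssim T_*/n$. By Lemma 2.2(ii), for all $\lambda\le\lambda_*$,
$$\mu_\lambda\le\mu_{\lambda_*}\lesssim\lambda_*^{1/u}(T_*/n)^{1-1/u}=n^{-1/2}T_*^{1/2-d}.\tag{3.3}$$

For a small constant $\varepsilon>0$, let $J=\lfloor\varepsilon T_*\rfloor$ and
$$\phi_i(x)=\psi^{(d)}(Jx-i),\qquad\phi=\sum_{i=0}^{J-1}\operatorname{sgn}(\xi(\phi_i))\,\phi_i.$$
Since $f_n\sim1$, $\int\phi_i=0$ and $J\le n$, we have $E\xi(\phi_i)^2\sim(nJ)^{-1}$ and $E\xi(\phi_i)^4\lesssim(nJ)^{-2}$. By Hölder's inequality, $\xi(\phi)=\sum_i|\xi(\phi_i)|$ has mean at least $2c_1\sqrt{J/n}$ for some constant $c_1>0$.

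The $\phi_i$ have disjoint supports, so changing one observation changes this sum by $O(1/n)$. Its variance is therefore $O(1/n)$ by the Efron–Stein inequality. As $J\to\infty$, we get $\xi(\phi)\ge c_1\sqrt{J/n}$ with probability tending to one.

Now $N(\phi)\lesssim J^d$. By (2.5) and (3.3), for $\varepsilon$ small enough and all $\lambda\le\lambda_*$,
$$\int(\hat f_\lambda-f_n)\phi\ge\xi(\phi)-\mu_\lambda N(\phi)\ge(c_1-C\varepsilon^{d-1/2})\sqrt{J/n}\ge\frac{c_1}{2}\sqrt{J/n}.$$
For $j\le d$, the function $\phi$ is the $j$-th derivative of a periodic function bounded by $CJ^{-j}$. Integration by parts proves (ii).

For large $n$, the three events used above have an intersection of probability at least $1/2$. □

**Theorem 3.2.** *Let $d\ge\max\{2,m+1\}$, $1\le u<\infty$ and*
$$\tau=\min\Big\{\frac1{1+\delta},\ \frac2{p(1+(2m+1)\delta)}\Big\}.\tag{3.4}$$
*There are $c>0$ and $f_n\in\mathcal F$ such that, for large $n$, with probability at least $1/2$ under $f_n$,*
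$$\|\hat f_\lambda^{(m)}-f_n^{(m)}\|_p\ge c\,n^{-\gamma(\tau)}\qquad\text{for all }\lambda>0.$$

*Proof.* Use Lemma 3.1 with $A=1$ and $j=m$. Then $w^{s'}=n^{-\gamma(\tau)}$ and $b=w^{-\tau}$. By (2.13) and (3.4), $n^{-1/2}T_*^{m+1/2}\gtrsim w^{s'}$. Since $\|\cdot\|_p\ge\|\cdot\|_1$, both cases of the lemma give the claim. □

**Theorem 3.3.** *Let the penalty be matched, and let $\hat f$ be $\hat f^{\rm ML}$ or $\hat f_{\lambda_0}$. Then $R(\hat f)\gtrsim n^{-\gamma(\tau_0)}$.*

*Proof.* Use Lemma 3.1 with $\tau=\tau_0$. Since $1+2\kappa\delta=2/r$,
$$T_*=\eta A^{2/r}n^{1/(2k+1)}.$$
For large $A$ we have $T(\lambda_0)\le T_*$, and case (i) gives the claim for $\hat f_{\lambda_0}$.

The function $\ln\hat f^{\rm ML}$ minimizes the convex functional $\ell$ subject to $N^r\le L^r$, and $g=0$ is strictly feasible. By the Lagrange multiplier theorem, it minimizes $\ell_{\hat\lambda}$ for some $\hat\lambda\ge0$. Since $\inf\ell=-\infty$, we have $\hat\lambda>0$.

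Suppose that $T(\hat\lambda)\ge T_*$ on the event of Lemma 3.1. Then case (ii) with $j=k$ gives
$$\|(\hat f^{\rm ML}-f_n)^{(k)}\|_1\ge c(\eta A^{2/r})^{k+1/2}.$$
The left side is bounded independently of $A$, because both densities belong to $\mathcal F$. For a large fixed $A$ this is a contradiction. Hence case (i) applies, and $w^{s'}\sim n^{-\gamma(\tau_0)}$. □

For the matched penalty and $p>p_0$, (2.1) shows that the number in (3.4) is $\tau_1$. Theorems 2.7, 2.8, 3.2 and 3.3 therefore give the exact rates.

**Corollary 3.4.** *If the penalty is matched and $p>p_0$, then*
$$R(\hat f^{\rm ML})\sim R(\hat f_{\lambda_0})\sim n^{-\frac{s'}{2\kappa}\cdot\frac{2k}{2k+1}},\qquad\inf_{\hat\lambda}R(\hat f_{\hat\lambda})\sim n^{-\frac{s'}{2\kappa}\cdot\frac{2k}{2k+p_0/p}}.$$
*The infimum is over all positive random weights, which may depend on $f$.*

## 4 Comparison with wavelet estimations

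We now compare these rates with (1.1). The next lemma is a known consequence of wavelet thresholding [3, 5]. We recall the argument for our class.

**Lemma 4.1.** *Some estimator $\tilde f$ satisfies $R(\tilde f)\lesssim(\ln n)^Cn^{-\gamma^*}$.*

*Proof.* The class $\mathcal F$ is bounded in $L_\infty$ and in $B^k_{r,\infty}(\mathbb T)$. The case $r>p$ reduces to $r=p$, so let $r\le p$. Use periodized compactly supported wavelets of regularity greater than $k$. At levels $2^j\le n/\ln n$, keep the empirical coefficients exceeding $t=C\sqrt{\ln n/n}$ in absolute value.

By Bernstein's inequality, for large $C$, every coefficient $\theta$ at these levels is estimated within $3\min\{|\theta|,t\}$, outside an event that contributes negligibly to the risk. Level $j$ then adds to the loss at most a constant times
$$\min\big\{2^{j(m+1/2)}t,\ \ (2^{j(m+1/2)}t)^{1-r/p}2^{-jsr/p},\ \ 2^{-js'}\big\}\le t^{2\gamma^*}.$$
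For the last inequality, the middle term meets the first at $2^{j(k+1/2)}t=1$ and the third at $2^{j\kappa}t=1$. Its values there are $t^{2s/(2k+1)}$ and $t^{s'/\kappa}$. The omitted levels contribute $O(t^{2s'})$, which is smaller. □

The class $\mathcal F$ contains all densities with $\|f^{(k)}\|_r$ sufficiently small. So the standard lower bound $n^{-s/(2k+1)}$ holds on it, by the construction in [10, Theorem 3.5] with a uniform base density.

**Corollary 4.2.** *Let the penalty be matched. If $p\le p_0$, then $\hat f^{\rm ML}$ and $\hat f_{\lambda_0}$ attain the minimax rate for $f^{(m)}$. If $p>p_0$, every choice of weight misses that rate by a power of $n$.*

*Proof.* The first claim follows from Theorem 2.7. For the second, $\gamma(\tau_1)<\gamma(0)$ because $\tau_1>0$. Also $T(\lambda_1)$ exceeds $n^{1/(2k+1)}$ by a power of $n$, so (2.14) gives $\gamma(\tau_1)<s/(2k+1)$. Now apply Corollary 3.4 and Lemma 4.1. □

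**Theorem 4.3.** *Let $p>r(k+m+1)/(2m+1)$. Then $\gamma(1/p)<\gamma^*$, and for every $d\ge\max\{2,m+1\}$ and $1\le u<\infty$,*
$$\inf_{\hat\lambda}R(\hat f_{\hat\lambda})\gtrsim n^{-\gamma(1/p)}.$$
*If $r=s=1$, the matched penalty with weight $\lambda_1$ attains this bound.*

*Proof.* Clearly $\gamma(1/p)<\gamma(0)$. The inequality $\gamma(1/p)<s/(2k+1)$ rearranges to the hypothesis on $p$.

Since $d\ge m+1$, we have $\delta\le1/(2m+1)$. The hypothesis also gives $p>1+1/(2m+1)\ge1+\delta$. Both entries in (3.4) are therefore at least $1/p$, and Theorem 3.2 gives the lower bound.

If $r=s=1$, then $p_0=(2m+2)/(2m+1)<p$ and $\tau_1=1/p$, so Theorem 2.8 applies. □

The range of Theorem 4.3 contains the whole zone $r\le p/(2k+1)$, in which the nonlinear estimator of Liu and Wang has the optimal exponent.

**Remark 4.4.** For the first derivative in $L_2$ and a total variation class ($m=r=1$, $p=2$), the exponents are as follows.

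| | Linear wavelet, $\gamma(2/p)$ | Maximum likelihood, $\gamma(\tau_0)$ | Best weight, $\gamma(\tau_1)$ | Minimax, $\gamma^*$ |
|---|---|---|---|---|
| $k=2$ | $1/8$ | $2/15$ | $1/7$ | $1/6$ |
| $k=3$ | $1/4$ | $9/35$ | $4/15$ | $2/7$ |

In the first row, no penalty of the form (1.3) does better than $1/7$.

More generally, let $p>\max\{r,p_0\}$. By (2.1), the best matched estimator is faster than the linear rate when $r<2$, has the linear rate when $r=2$, and is slower when $r>2$. For $r>2$ it is also suboptimal on the range $p_0<p\le r$, where a linear wavelet estimator is minimax.

**Remark 4.5.** Our results concern periodic densities bounded away from zero, finite exponents, and one weight for the whole circle. For unmatched penalties we have proved only lower bounds. Their exact rates, and the best pair $(d,u)$ for a general class, remain open.
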